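# The Price of Consistency in Learning Heuristic Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programs for learning heuristic functions usually obtain admissibility by enforcing consistency, and their error bounds grow with the length of the plans. We show that in the worst case this growth affects every consistent heuristic that is cheap to evaluate, whatever the features and the learning method. Consider deterministic problems with costs at least one, at most $b+1$ neighbors per state, and a given admissible heuristic with additive error at most an integer $\Delta$. For large $Q$ and long plans, the best consistent heuristic that examines $Q$ states per evaluation has worst-case relative error $(1+o(1))\Delta/(\Delta+2\log_b Q)$. The lower bound permits unlimited preprocessing into a large table, and it needs consistency only along typical sample plans. We also construct problems in which A\* expands $l$ states with a simple admissible heuristic, but $2^{l-O(\log Q)}$ states with such a consistent one. Similar separations hold for all polynomial-size circuits, for infinitely many problem sizes, if $\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{P/poly}$.

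## Introduction

Optimal heuristic search needs an admissible heuristic function. Admissibility refers to all plans from a state, so automatic methods usually enforce the stronger, local condition of consistency instead. This is how approximate linear programming (ALP) works (de Farias and Van Roy 2003). It is also how potential heuristics are computed (Pommerening et al. 2015; Lauer and Fišer 2025) and how generated heuristic programs have been verified (Pereira et al. 2026).

Petrik and Zilberstein (2008) compare the two conditions for heuristics learned from sample plans. Suppose that a linear combination of features is within $\epsilon$ of the value function. Then admissibility can be had with error $2\epsilon$, while the consistency constraints may be infeasible. For a hybrid formulation that gives weight $\alpha<1$ to consistency, they bound the undiscounted error by $(2+2/(1-\alpha))\epsilon$. For $\alpha=1$ they add features that form a Lyapunov hierarchy. The resulting bound grows with the number of levels, and they expect that it can be refined.

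We ask how far these bounds can be improved when *any* features may be added. A bad example for one basis does not answer this question, because the value function is itself a perfect feature. What limits the choice of features is the cost of evaluating them. We prove three results about this cost.

1. **A sharp tradeoff.** Given an admissible heuristic with error $\Delta=2\epsilon$, a consistent heuristic that examines $Q$ states loses a fraction $(1+o(1))\,\epsilon/(\epsilon+\log_b Q)$ of the value in the worst case (Theorems 1–3). Here $\Delta$ is an integer, the branching $b$ is fixed, $Q$ is large, and plans are much longer than $\Delta+\log Q$. When $\Delta=O(\log Q)$, the term $1/(1-\alpha)$ above can be divided by $\Theta(\log Q)$ and by no more (Corollary 1).
2. **A bound for circuits.** A similar loss affects every small circuit, even one that is designed with full knowledge of the domain. This assumes that some two disjoint NP sets are hard to separate (Theorem 4).
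3. **An exponential gap in search effort.** In either model there are reversible unit-cost problems of degree three in which an admissible heuristic leads A\* straight to the goal, while the consistent ones are little better than blind search (Theorem 5).

Earlier work improves ALP through multi-step constraints (Petrik and Zilberstein 2009), iterated Bellman inequalities (Wang, O'Donoghue, and Boyd 2015), and soft constraints (Desai, Farias, and Moallemi 2012). Efroni, Ghavamzadeh, and Mannor (2020) show that lookahead of depth $k$ divides the bound on the loss of a policy by $k$. Our upper bound builds on these ideas. The main contribution is the matching lower bound, which has a version for soft constraints.

Inconsistent heuristics are known to be useful in practice (Felner et al. 2011), but we know of no earlier result that separates them from all efficiently computable consistent heuristics. Eden, Indyk, and Xu (2022) prove lower bounds for A\* with heuristics given by embeddings or short labels. The closest query bounds concern local Lipschitz filters (Jha and Raskhodnikova 2013; Lange et al. 2023), since consistency on an undirected graph is a Lipschitz condition. Those bounds apply to filters that must leave Lipschitz inputs unchanged. Our heuristics may change every value and may use a precomputed table.

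We first define the models and show how to make a heuristic consistent. A small planning task then illustrates the obstacle to doing better. Next we prove the approximation bounds for queries and for circuits, and finally we apply them to A\*.

## Formal Framework

We minimize costs, which are the negated rewards of Petrik and Zilberstein (2008). All problems are deterministic and undiscounted. We write $(a)_+=\max\{a,0\}$.

**Definition 1.** A *search problem* is a finite directed graph on states $\mathcal S$, with transition costs $c(s,s')\ge1$ and a set of goals. No transition leaves a goal, and every state can reach a goal. The problem has *branching* $b\ge2$ if every state has at most $b+1$ neighbors, counting successors and predecessors. It is *reversible* if it arises from an undirected graph by allowing each edge in both directions, except out of a goal.

Several goals are allowed only to keep the degrees bounded. The *value* $v^*(s)$ is the least cost of a plan from $s$.

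A *heuristic function* is a map $h:\mathcal S\to\mathbb R$ with $h\le0$ at the goals. It is *admissible* if $h\le v^*$. The hybrid formulation with weight $\alpha\in[0,1]$ and complete samples requires
$$h(s)\le\alpha\big(c(s,s')+h(s')\big)+(1-\alpha)v^*(s)\qquad\text{for all } s\to s'. \tag{1}$$
The case $\alpha=0$ is admissibility, and the case $\alpha=1$ is *consistency*. A consistent heuristic is admissible, so it satisfies Eq. (1) for every $\alpha$.

Following Valenzano, Sturtevant, and Schaeffer (2014), we measure the total inconsistency along a plan $\pi$ by
$$\operatorname{inc}(h,\pi)=\sum_{(s,s')\in\pi}\big(h(s)-c(s,s')-h(s')\big)_+ .$$

A heuristic $u$ is *$\Delta$-accurate* if $u\ge0$ and $v^*-\Delta\le u\le v^*$. If a basis $M$ satisfies $\|v^*-Mx\|_\infty\le\epsilon$, then $(Mx-\epsilon)_+$ is $2\epsilon$-accurate. Conversely, a $\Delta$-accurate $u$ and the constant feature form a basis with $\epsilon\le\Delta/2$. We therefore assume that each problem comes with a $\Delta$-accurate heuristic $u$, for a known integer $\Delta\ge1$.

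**Definition 2.** A *$(Q,B)$-evaluator* is a deterministic procedure that receives the name of a state $s$ and a table of $B$ bits, makes at most $Q$ queries, and returns $h(s)$. A query may specify any name. The answer gives the value of $u$ at that state and all transitions that enter or leave it, with their costs, or reports that there is no such state.

Computation is free, and the table may depend arbitrarily on the whole problem. It may hold learned weights, pattern databases, or sample plans. In particular, a linear combination of features with stored weights is an evaluator if the features together need at most $Q$ queries.

In the second model, $h$ is computed by a Boolean circuit with arbitrary gates of fan-in two. The circuit maps the name of a state to a fixed-point binary number. Its size counts gates, inputs, and outputs.

**Definition 3.** A *verifier* $V$ is a circuit with inputs $y,w\in\{0,1\}^n$ and output bits $V_0,V_1$, such that the sets
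$$A_\beta=\{y: V_\beta(y,w)=1\text{ for some }w\},\qquad\beta\in\{0,1\},$$
are nonempty and disjoint. Such a $w$ is a *witness* for $y$. We denote by $\operatorname{sep}(V)$ the least size of a circuit that equals $0$ on $A_0$ and $1$ on $A_1$.

If $\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{P/poly}$, then there are polynomial-size verifiers for which $\operatorname{sep}(V)$ is not polynomially bounded. This holds, for example, if factoring has no polynomial-size circuits.

## Consistent Heuristic Functions

This section converts $u$ into a consistent heuristic. The construction sums a cycle of Bellman inequalities, of the kind used by Wang, O'Donoghue, and Boyd (2015). Half of the cycle looks forward. The other half looks backward by the pathmax rule (Mérő 1984), which is needed to obtain the optimal constant. For a depth $k\ge0$, we write throughout
$$K=2k+1,\qquad L=K+\Delta .$$

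Let $u_0=u$ and define
$$
\begin{aligned}
u_{i+1}(s)&=\min_{s\to s'}\big(c(s,s')+u_i(s')\big), && 0\le i<k,\\
u_{i-1}(s')&=\max\Big\{u_i(s'),\ \max_{s\to s'}\big(u_i(s)-c(s,s')\big)\Big\}, && -k<i\le0,
\end{aligned}
$$
where the first line is replaced by $0$ at the goals. Let $U=\sum_{i=-k}^k u_i$.

**Theorem 1.** *In a problem with branching $b$ and a $\Delta$-accurate heuristic $u$, the function $h=U/L$ is consistent and satisfies*
$$h\ge\frac{K}{K+\Delta}\,(v^*-\Delta).$$
*It can be evaluated with $3b^k$ queries and no table.*

*Proof.* Every $u_i$ is $\Delta$-accurate. For $i>0$ this follows by induction from the Bellman equation. For $i<0$ it follows from $v^*(s)-c(s,s')\le v^*(s')$. Hence $U\ge K(v^*-\Delta)$, and $U=0$ at the goals.

Fix a transition $s\to s'$ of cost $c$. By construction, $u_i(s)\le c+u_{i-1}(s')$ for $-k<i\le k$. Accuracy closes the cycle:
$$u_{-k}(s)\le v^*(s)\le c+v^*(s')\le c+\Delta+u_k(s').$$
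Adding these $K$ inequalities and using $c\ge1$ gives
$$U(s)\le Kc+\Delta+U(s')\le Lc+U(s'). \tag{2}$$
Thus $h$ is consistent. To compute $U(s)$, it suffices to query the states within $k$ neighbor steps of $s$. There are at most $1+(b+1)(b^k-1)/(b-1)\le3b^k$ of them. □

The error of $u$ is additive, but the error of $h$ is a fixed fraction of the value. The rest of the paper shows that this loss is necessary.

## A Planning Example

We first illustrate the difficulty with a factored planning task built from a verifier $V$. The variables are a step counter, the bits of $y$ and $w$, and one bit for each gate of $V$. All bits start at zero. Each action advances the counter, sets at most one bit, and costs $1$. Some steps charge an additional toll of $\Delta$. The goal is to complete $m$ rounds, each with two halves:

1. Choose $y$ and $w$, evaluate the gates, pay a toll unless $V_0=1$, and clear all bits except $y$.
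2. Choose $w$, evaluate the gates, pay a toll unless $V_1=1$, and clear all bits.

The halves take $R_1$ and $R_2$ steps, where $R=R_1+R_2=O(|V|)$. The state space consists of the states reachable from the initial state $\sigma$.

Since $A_0$ and $A_1$ are disjoint and nonempty, every round incurs at least one toll, and a new round can be completed with exactly one. Let $u$ be the number of remaining steps, plus $\Delta$ times the number of rounds whose first toll step is still ahead. An optimal plan pays at most one toll more than $u$ counts, so $u$ is $\Delta$-accurate. It depends only on the counter, and $u(\sigma)=v^*(\sigma)=m(R+\Delta)$.

**Proposition 1.** *Let $h$ be consistent with $h(\sigma)>mR$. Then in some round, a threshold on $h(s_y)$ separates $A_0$ from $A_1$, where $s_y$ is the state between the two halves that stores $y$.*

*Proof.* Some round has an initial state $o$ and a final state $o'$ with $h(o)-h(o')>R$. If $y\in A_0$, then $s_y$ is reachable from $o$ at cost $R_1$, so $h(s_y)\ge h(o)-R_1>h(o')+R_2$. If $y\in A_1$, then $o'$ is reachable from $s_y$ at cost $R_2$, so $h(s_y)\le h(o')+R_2$. □

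An admissible heuristic only needs to know that one of two tolls will be paid. A consistent one must determine which, or else it cannot count even one of the $m$ tolls. This is the interpolation argument of proof complexity (Krajíček and Pudlák 1998), applied to a heuristic function.

For a concrete case, let $A_0$ and $A_1$ be the strings of even and odd parity. A separating function has $\sum_y(-1)^{|y|}h(s_y)\ne0$, while this sum vanishes for any feature that ignores a bit of $y$ (Minsky and Papert 1969). Therefore every consistent linear combination of pattern databases on fewer than $n$ variables has $h(\sigma)\le mR$, however many are combined.

The example does not match the constant of Theorem 1, and it relies on consistency at all transitions. The next section removes both limitations.

## Approximation Bounds

The lower bounds use an undirected unit-cost graph that we call a *chain*. Fix $b\ge2$ and $k,m\ge1$, and let $N=b^{k-1}$. A *fan* is a rooted tree whose root has one child, below which lies a complete $b$-ary tree. It has $N$ leaves, all at depth $k$.

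**Definition 4.** A *chain* is specified by bits $\varphi_1,\dots,\varphi_m$ and sets $J_1,\dots,J_m\subseteq\{1,\dots,N\}$. Let $\varphi_0=0$. The chain has *hubs* $o_m,\dots,o_0$, of which $o_0$ is a goal. For $i=1,\dots,m$, *stage* $i$ consists of:

- an *out-fan* with root $o_i$ and leaves $p_{i,j}$, and an *in-fan* with root $o_{i-1}$ and leaves $q_{i,j}$;
- for each $j\in J_i$, a *bridge*, which is a path of length $1+\Delta(1+\varphi_i-\varphi_{i-1})$ from $p_{i,j}$ to $q_{i,j}$;
- for each $j$, an *exit*, which is a path of length $iL-k+\Delta$ from $p_{i,j}$ to a new goal.

A *bridge plan* goes directly from $o_m$ to $o_0$ through one bridge in each stage.

A chain is a reversible problem with branching $b$. A state is named by its stage, its part, and its position in that part. Positions on a bridge are counted from $q_{i,j}$. The following table defines the heuristic $u$, which depends only on the name, and an auxiliary function $\psi$.

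| State in stage $i$ | $u$ | $\psi$ |
|---|---|---|
| out-fan, at depth $r$ | $iL-r$ | $u+\Delta\varphi_i$ |
| in-fan or interior of a bridge, $r$ steps along them from $o_{i-1}$ | $(i-1)L+r$ | $u+\Delta\varphi_{i-1}$ |
| exit from $p$, $r$ steps along it from its goal | $(r-\Delta)_+$ | $\min\{r,\psi(p)\}$ |

**Lemma 1.** *In every chain, $u$ is $\Delta$-accurate. Every bridge plan is optimal and has length $mL+\Delta\varphi_m$.*

*Proof.* The rows of the table agree at the hubs and at the leaves $p_{i,j}$. The length of a bridge equals $\psi(p_{i,j})-\psi(q_{i,j})$. Thus $\psi$ changes by at most $1$ along every edge. It vanishes at the goals, so $v^*\ge\psi\ge u$.

From an out-fan state, descending and taking an exit costs $u+\Delta$. From an in-fan or bridge state, $o_{i-1}$ is reached at cost $u-u(o_{i-1})$. On an exit, $v^*\le r\le u+\Delta$. Hence $v^*\le u+\Delta$ everywhere.

Stage $i$ of a bridge plan has length $L+\Delta(\varphi_i-\varphi_{i-1})$. The total is $\psi(o_m)$, which is a lower bound on $v^*(o_m)$. □

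Our aim is to show that, in most chains, a bridge plan $\pi$ satisfies
$$h(o_m)\le m(K+\eta\Delta)+4\operatorname{inc}(h,\pi) \tag{3}$$
for a small $\eta>0$. Since $v^*(o_m)\ge m(K+\Delta)$, this matches Theorem 1 when $h$ is consistent along $\pi$.

The next lemma shows that Eq. (3) is likely when the values at the hubs are chosen without knowing the bits. For $H\in\mathbb R^m$, put $H_0=0$ and define
$$d_i=\frac{L-H_i+H_{i-1}}{\Delta},\qquad F(H,\varphi)=\sum_{i=1}^m\Big(d_i+4(\varphi_{i-1}-\varphi_i-d_i)_+\Big).$$
Call the pair $(H,\varphi)$ *lucky* if $F(H,\varphi)<(1-\eta)m$. Call a chain lucky for $h$ if this holds with $H_i=h(o_i)$ for $i\ge1$.

**Lemma 2.** *Let $\eta\in(0,1)$ and $m\ge2/\eta$.*

*(a) If a chain is not lucky for $h$, then all its bridge plans satisfy Eq. (3).*

*(b) For fixed $H$ and uniformly random $\varphi$, the pair $(H,\varphi)$ is lucky with probability at most $e^{-\eta^2m/32}$.*

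*Proof.* (a) The inconsistency along a path is at least the drop in $h$ minus the length of the path. Since $h(o_0)\le0$, the inconsistency along stage $i$ is at least $\Delta(\varphi_{i-1}-\varphi_i-d_i)_+$. Moreover, $\Delta\sum_id_i=mL-h(o_m)$. Hence
$$mL-h(o_m)+4\operatorname{inc}(h,\pi)\ge\Delta F\ge(1-\eta)m\Delta,$$
which is Eq. (3).

(b) For $i\ge2$, we have $(\varphi_{i-1},\varphi_i)=(1,0)$ with probability $1/4$. The mean of term $i$ is thus at least $d_i+(1-d_i)_+\ge1$. The mean of the first term is at least $d_1+2(-d_1)_+\ge0$. So $\mathbb EF\ge m-1$.

Flipping $\varphi_i$ changes only terms $i$ and $i+1$, in opposite directions and by at most $4$ each. It therefore changes $F$ by at most $4$. The bounded differences inequality (McDiarmid 1989) gives $\Pr[F\le\mathbb EF-a]\le e^{-2a^2/(16m)}$ for $a\ge0$. Take $a=\eta m-1\ge\eta m/2$. □

An evaluator can learn about the bits through its queries and its table. We show that it learns too little.

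**Theorem 2.** *Let $\eta,\delta\in(0,1)$, and suppose that*
$$Q\le(\eta/15)^4\,b^{k-1},\qquad m\ge64\eta^{-2}\ln(6/\delta),\qquad B<\delta T.$$
*For every $(Q,B)$-evaluator there is a problem consisting of $T$ disjoint chains, with one bridge per stage, that has the following property. For every table, Eq. (3) holds in more than $(1-\delta)T$ of the chains.*

The proof counts successful queries by an encoding argument, as in Gennaro and Trevisan (2000). It handles the table by turning a product bound into a tail bound, as in Impagliazzo and Kabanets (2010).

*Proof.* In each stage of each chain, choose the bit and the index of the bridge independently and uniformly. The name of a state includes the number of its chain.

A query *exposes* stage $i$ of a chain if it names $p_{i,j}$, $q_{i,j}$, or a possible interior state of bridge $j$, where $j$ is the chosen index. The answer to a query that exposes no stage is determined by the name. The answer to an exposing query depends in addition on $\varphi_i$ and $\varphi_{i-1}$.

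Fix a table and a set of $t=\lceil\delta T\rceil$ chains. Run the evaluator in a fixed order on the hubs $o_1,\dots,o_m$ of these chains. The run makes at most $tmQ$ queries. Let $X$ be the number of stages of these $t$ chains that it exposes.

*Few stages are exposed.* Fix a set $Y$ of $r$ of these stages. Condition on all bits, and on the indices outside $Y$. If all stages in $Y$ are exposed, then their indices are determined by the set of $r$ times at which they are first exposed. Indeed, we can replay the run. At a listed time, the query identifies a stage and its index. At any other time, the query exposes no new stage of $Y$. In both cases its answer is known. So all of $Y$ is exposed with probability at most $\binom{tmQ}{r}N^{-r}$.

Expand $4^X=(1+3)^X$ over the subsets of the exposed stages, and put $a=tm\sqrt{3Q/N}$. Then
$$\mathbb E\,4^X\le\sum_r\binom{tm}{r}\binom{tmQ}{r}\Big(\frac3N\Big)^r\le\sum_r\Big(\frac{a^r}{r!}\Big)^2\le e^{2a}\le e^{t\eta^2m/64}. \tag{4}$$
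The last step uses $2\sqrt3/15^2<1/64$.

*The $t$ chains are rarely all lucky.* Now condition on everything except the bits of the $t$ chains. The run becomes a decision tree in these bits, which reads $\varphi_i$ and $\varphi_{i-1}$ when it exposes stage $i$. A leaf of the tree is a subcube on which $X$ and all the computed values are constant. Its probability is at least $4^{-X}$.

With those values held fixed, uniform bits would make all $t$ chains lucky with probability at most $e^{-t\eta^2m/32}$, by Lemma 2(b) and independence. Conditioning on the leaf multiplies this bound by at most $4^X$. Averaging and using Eq. (4), we obtain
$$\Pr[\text{all $t$ chains are lucky}]\le e^{-t\eta^2m/64}\le(\delta/6)^t.$$

*No table helps.* Take a union bound over the tables and the sets of $t$ chains. Since $t>B$, the probability that some table makes $t$ chains lucky is at most
$$2^B\binom Tt(\delta/6)^t\le2^B\Big(\frac{eT\delta}{6t}\Big)^t\le2^B(e/6)^t<1.$$
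So in some problem, every table makes fewer than $\delta T$ chains lucky. Lemma 2(a) completes the proof. □

A chain in this problem has $O(m^2LN)$ states. For fixed $b,\eta,\delta$ and the least permitted $k$, the theorem therefore allows tables of $\Omega(|\mathcal S|/(m^2LQ))$ bits.

The theorem also covers sampled and soft constraints. Let the sample plans be the bridge plans of random chains. By Eq. (3), with probability at least $1-\delta$, the error at the start of a sample plan plus four times the total violation along it is at least $(1-\eta)m\Delta$.

We can now state the tradeoff. Fix $b$. Say that $\rho$ is *achievable* for $(Q,\Delta,l)$ if some $(Q,B)$-evaluator, for some finite $B$, has the following property. For every problem with branching $b$ and a $\Delta$-accurate heuristic, some table yields a consistent $h$ with $h(s)\ge(1-\rho)v^*(s)$ whenever $v^*(s)\ge l$. Let $\rho(Q,\Delta,l)$ be the infimum of the achievable values.

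**Theorem 3.** *If $Q\to\infty$ and $l/(\Delta+\log Q)\to\infty$, then*
$$\rho(Q,\Delta,l)=(1+o(1))\,\frac{\Delta}{\Delta+2\log_bQ}.$$
*The same holds when only reversible unit-cost problems are considered.*

*Proof.* With $k=\lfloor\log_b(Q/3)\rfloor$, Theorem 1 gives relative error at most $(\Delta/L)(1+K/l)$. This is the upper bound.

For the lower bound, fix $\eta$ and let $\delta=1/2$. Take the least $k$ permitted by Theorem 2, so that $k=\log_bQ+O(1)$. Take $T=2B+1$ and $m=\lceil l/L\rceil$, which tends to infinity. In some chain, Eq. (3) holds with $\operatorname{inc}(h,\pi)=0$. Since $v^*(o_m)\ge mL\ge l$, the relative error at $o_m$ is at least $(1-\eta)\Delta/L$. Finally, let $\eta\to0$. □

For the hybrid formulation, the length of the plans is replaced by an effective horizon.

**Corollary 1.** *Let $\Lambda=\min\{l,1/(1-\alpha)\}$, with $\Lambda=l$ when $\alpha=1$.*

*(a) In the setting of Theorem 1, if $v^*\le l$, then some solution of Eq. (1) can be evaluated with $3b^k$ queries and has $\|h-v^*\|_\infty\le\Delta+\Delta\Lambda/K$.*

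*(b) The problem of Theorem 2 has $v^*\le l$ for $l=(m+2)L$. In that problem, every solution of Eq. (1) computed by the evaluator has $\|h-v^*\|_\infty\ge(1-\eta)\Delta\Lambda/(10L)$.*

*Proof.* (a) If $\Lambda=l$, use Theorem 1. Otherwise let $g=U/K$ and $z=\alpha\Delta/((1-\alpha)K)$. Eq. (2) and $g\le v^*$ give
$$g(s)\le\alpha\big(c+\Delta/K+g(s')\big)+(1-\alpha)v^*(s).$$
So $h=g-z$ satisfies Eq. (1), and its error is at most $\Delta+z$.

(b) In a chain, $u\le mL+\Delta$, so $v^*\le l$. Let $f=v^*-h$ and $E=\|f\|_\infty$. On a transition of an optimal plan, Eq. (1) reads $f(s)\ge\alpha f(s')$. Hence
$$h(s)-c-h(s')=f(s')-f(s)\le(1-\alpha)E.$$
Thus $\operatorname{inc}(h,\pi)\le(1-\alpha)lE$, and Eq. (3) gives $E\,(1+4(1-\alpha)l)\ge(1-\eta)m\Delta$. The claim follows from $1+4(1-\alpha)l\le5l/\Lambda$ and $m\ge l/(2L)$. □

For fixed $b$ and $\Delta=O(\log Q)$, the optimal worst-case error is therefore $\Theta(\Delta\Lambda/\log Q)$, up to an additive $\Delta$.

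A Lyapunov hierarchy does not avoid these bounds. Direct the out-fans away from their roots, the in-fans toward their roots, and the bridges and exits away from $p_{i,j}$. The proofs are unchanged, since all the plans they use follow these directions. Define the level of a state by the first two rows of the table for $u$, with $L+\Delta$ in place of $L$, and by $r$ at the remaining exit states. Every transition decreases the level, so the indicators of the levels form a Lyapunov hierarchy in the sense of Petrik and Zilberstein (2008). They depend only on the names of the states, so the evaluator already has them.

## Heuristics Computed by Circuits

A heuristic designer usually knows the rules of the domain. In this section the whole graph is public, and the bits $\varphi_i$ are hidden only by the difficulty of computing them.

Fix a verifier $V$, and let $b=2$ and $k=2n+1$. Then $K=4n+3$, and the leaves of a fan can be indexed by pairs $(w,w')$ of $n$-bit strings. The problem $G(V,m,\Delta)$ has one chain for each tuple $(y_1,\dots,y_m)$ of $n$-bit strings, and the tuple is part of the name of each state in that chain. Let $\varphi_i=1$ exactly when $y_i\in A_1$. Let $(w,w')\in J_i$ exactly when $w$ is a witness for $y_i$ and, if $i>1$, $w'$ is a witness for $y_{i-1}$.

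Two evaluations of $V$ determine whether a bridge exists and how long it is. Neighbors and $u$ can thus be computed in time polynomial in $|V|$, $m$, and $\log\Delta$. By Lemma 1, $u$ is $\Delta$-accurate.

We need the following standard consequence of the minimax theorem. The argument is that of Nisan's proof of the hard-core lemma (Impagliazzo 1995).

**Lemma 3.** *There is a constant $C$ with the following property. If $\xi\in(0,1)$ and $\operatorname{sep}(V)>CnW/\xi^2$, then there are distributions $D_0$ on $A_0$ and $D_1$ on $A_1$ under which the acceptance probabilities of every circuit of size at most $W$ differ by at most $\xi$.*

*Proof.* Consider the zero-sum game in which the minimizer picks $(y,y')\in A_0\times A_1$, the maximizer picks a circuit $P$ of size at most $W$ or its negation, and the payoff is $P(y')-P(y)$. If the value is at most $\xi$, take the marginals of an optimal strategy of the minimizer.

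Otherwise, some random circuit has $\mathbb EP(y')-\mathbb EP(y)>\xi$ for all pairs. By Hoeffding's inequality and a union bound, an average of $O(n/\xi^2)$ samples approximates $\mathbb EP$ within $\xi/2$ on all $2^n$ inputs. A threshold on this average separates $A_0$ from $A_1$ and has size $O(nW/\xi^2)$. This is a contradiction. □

**Theorem 4.** *There is a constant $C$ with the following property. Let $\eta,\delta\in(0,1)$, and suppose that*
$$m\ge32\eta^{-2}\ln(2/\delta),\qquad W\le\frac{\delta^2\operatorname{sep}(V)}{Cnm^3}.$$
*Then there is a distribution on chains of $G(V,m,\Delta)$ that have bridge plans, such that every heuristic with a circuit of size at most $W$ satisfies Eq. (3) on all bridge plans of the chain with probability at least $1-\delta$.*

*Proof.* For fixed $\varphi$, consider the test that takes $(y_1,\dots,y_m)$, evaluates $h$ at the hubs of that chain, and decides whether $(H,\varphi)$ is lucky. It needs $m$ copies of the circuit for $h$, followed by $O(m)$ additions and comparisons to compute $\Delta F$. Names have at least $\log_2(mL)$ bits, so all the numbers have $O(W)$ bits. The test thus has size $O(mW)$. Apply Lemma 3 with this size and $\xi=\delta/(2m)$.

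Draw $\varphi$ uniformly, and draw each $y_i$ independently from $D_{\varphi_i}$. The resulting chain has bits $\varphi$, and all its sets $J_i$ are nonempty. This is the required distribution.

We now use a hybrid argument (Goldwasser and Micali 1984). Replace the distribution of each $y_i$ by $D_0$, one index at a time. Conditioned on $\varphi$ and on the other strings, the test is a circuit in $y_i$. So each replacement changes the probability that $(H,\varphi)$ is lucky by at most $\xi$. At the end, $H$ is independent of $\varphi$, and Lemma 2(b) applies. The original chain is therefore lucky with probability at most $e^{-\eta^2m/32}+m\xi\le\delta$. Lemma 2(a) completes the proof. □

In particular, when $\Delta$ is much larger than $n$, a consistent circuit of this size captures only a small fraction of $v^*(o_m)$ in most of the sampled chains, while $u$ captures at least $1-1/m$ of it. A superpolynomial bound of this kind needs some hardness assumption. If $\mathrm{NP}\subseteq\mathrm{P/poly}$ and plans have polynomial length, then $v^*$ itself has polynomial-size circuits.

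## Search Effort

A large error does not always mean a slow search, so we now count expansions directly. We use the standard fact that A\* with a consistent heuristic expands every state $s$ with $g^*(s)+h(s)<v^*(\sigma)$, where $g^*(s)$ is the distance from the initial state $\sigma$ to $s$ (Dechter and Pearl 1985).

Take $2^D$ chains with $b=2$ and $\Delta=1$. Make their top hubs $o_m$ the leaves of a complete binary tree of depth $D$. Join the root to a new initial state $\sigma$, and attach to $\sigma$ a path of length $l=D+mL$ that ends in a new goal. On this path, let $u$ be the number of steps to its end. At depth $r$ of the tree, let $u=l-r$. The resulting *joined problem* is reversible, with unit costs and maximum degree three.

**Lemma 4.** *In the joined problem, $u$ is $1$-accurate, $v^*(\sigma)=l$, and A\* with $u$ expands exactly $l$ non-goal states. A\* with a consistent heuristic $h$ expands every top hub with $h(o_m)<mL-1$.*

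*Proof.* Extend $\psi$ by setting $\psi=u$ at the new states. A top hub has $\psi\in\{mL,mL+1\}$, and its parent has $\psi=mL+1$. So $\psi$ still changes by at most $1$ along each edge, and $v^*\ge\psi\ge u$. Descending the tree shows that $v^*\le u+1$ there, and $v^*=u$ on the attached path.

With the heuristic $u$, every state on that path has priority $l$, while the root has priority $l+1$. So A\* follows the path. The last claim holds because each top hub has $g^*=D+1$. □

**Theorem 5.** *There is a constant $C$ for which the following hold. In both parts, the problem is reversible, has unit costs and maximum degree three, and has $v^*(\sigma)=l$. It has a $1$-accurate heuristic $u$ with which A\* expands $l$ non-goal states.*

*(a) Let $Q\ge2$, $l\ge C\log_2Q$, and $B\le2^{l-C\log_2Q}$. For every $(Q,B)$-evaluator there is a problem in which, for every table that makes $h$ consistent, A\* expands at least $2^{l-C\log_2Q}$ states.*

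*(b) For every verifier $V$ and every $l\ge Cn$, there is a problem in which neighbors and $u$ are computable in time polynomial in $|V|$ and $l$, and in which every consistent heuristic with a circuit of size at most $\operatorname{sep}(V)/(Cn)$ makes A\* expand at least $2^{l-Cn}$ states.*

*Proof.* Let $\eta=\delta=1/2$ and $m=637$. These values satisfy the conditions on $m$ in Theorems 2 and 4. Let $\Delta=1$ and $D=l-mL$. For a consistent $h$, Eq. (3) gives $h(o_m)\le mL-m/2$. By Lemma 4, A\* expands the top hub of every chain in which Eq. (3) holds.

(a) Take the least $k$ permitted by Theorem 2, so that $mL=O(\log Q)$. Let $T=2^D$. For large $C$, we have $D\ge2$ and $2^{l-C\log_2Q}<T/2$. The added states and edges do not depend on the bits or the bridges. So an evaluator for the joined problem can be simulated on the disjoint chains with no additional queries. By Theorem 2, for some choice of the chains, Eq. (3) holds in more than $T/2$ of them for every table.

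(b) Here $mL+mn=O(n)$, so $D\ge mn$ for large $C$. Join $2^{D-mn}$ copies of $G(V,m,1)$. Fixing the number of the copy in the circuit for $h$ gives a circuit for a consistent heuristic on $G(V,m,1)$. By Theorem 4, Eq. (3) holds in at least one chain of each copy. So A\* expands at least $2^{D-mn}\ge2^{l-Cn}$ states. □

Blind search expands at most $3\cdot2^l$ states in these problems. Suppose that $\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{P/poly}$, and take $l=n^2$ in part (b). Then every polynomial-size family of consistent heuristics causes $2^{(1-o(1))l}$ expansions for infinitely many $n$.

## Conclusion

We determined how much accuracy is lost, in the worst case, when an admissible heuristic must be replaced by a consistent one that is cheap to evaluate. In the query model, summing forward and backward lookaheads is asymptotically optimal. Other features, nonlinear learners, and large tables cannot improve on it. Within that model, this settles how far the undiscounted bounds of Petrik and Zilberstein (2008) can be improved for $\alpha=1$. For $\alpha<1$ it does so up to a constant factor and an additive $\Delta$, when $\Delta=O(\log Q)$.

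The hard problems are constructed for this purpose, and we make no claim about standard benchmarks. The sharp constant is proved only for queries, and the bounds for general circuits are conditional. Within these limits, the results show that constraints on whole plans can admit heuristics that no efficient solution of the one-step constraints approaches.

## References

Dechter, R., and Pearl, J. 1985. Generalized best-first search strategies and the optimality of A\*. *Journal of the ACM* 32(3).

de Farias, D. P., and Van Roy, B. 2003. The linear programming approach to approximate dynamic programming. *Operations Research* 51(6).

Desai, V. V.; Farias, V. F.; and Moallemi, C. C. 2012. Approximate dynamic programming via a smoothed linear program. *Operations Research* 60(3).

Eden, T.; Indyk, P.; and Xu, H. 2022. Embeddings and labeling schemes for A\*. In *ITCS*.

Efroni, Y.; Ghavamzadeh, M.; and Mannor, S. 2020. Online planning with lookahead policies. In *NeurIPS*.

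Felner, A.; Zahavi, U.; Holte, R.; Schaeffer, J.; Sturtevant, N.; and Zhang, Z. 2011. Inconsistent heuristics in theory and practice. *Artificial Intelligence* 175:1570–1603.

Gennaro, R., and Trevisan, L. 2000. Lower bounds on the efficiency of generic cryptographic constructions. In *FOCS*.

Goldwasser, S., and Micali, S. 1984. Probabilistic encryption. *Journal of Computer and System Sciences* 28(2).

Impagliazzo, R. 1995. Hard-core distributions for somewhat hard problems. In *FOCS*.

Impagliazzo, R., and Kabanets, V. 2010. Constructive proofs of concentration bounds. In *APPROX-RANDOM*.

Jha, M., and Raskhodnikova, S. 2013. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM Journal on Computing* 42(2).

Krajíček, J., and Pudlák, P. 1998. Some consequences of cryptographical conjectures for $S^1_2$ and EF. *Information and Computation* 140(1).

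Lange, J.; Linder, E.; Raskhodnikova, S.; and Vasilyan, A. 2023. Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. arXiv:2308.14716.

Lauer, P., and Fišer, D. 2025. Potential heuristics: Weakening consistency constraints. In *ICAPS*.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press.

Mérő, L. 1984. A heuristic search algorithm with modifiable estimate. *Artificial Intelligence* 23(1).

Minsky, M., and Papert, S. 1969. *Perceptrons*. MIT Press.

Pereira, A. G.; Corrêa, A. B.; Meneguzzi, F.; and Seipp, J. 2026. LeanPlan: Optimal planning with LLM-generated heuristics and admissibility proofs. arXiv:2610.08246.

Petrik, M., and Zilberstein, S. 2008. Learning heuristic functions through approximate linear programming. In *ICAPS*.

Petrik, M., and Zilberstein, S. 2009. Constraint relaxation in approximate linear programs. In *ICML*.

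Pommerening, F.; Helmert, M.; Röger, G.; and Seipp, J. 2015. From non-negative to general operator cost partitioning. In *AAAI*.

Valenzano, R.; Sturtevant, N.; and Schaeffer, J. 2014. Worst-case solution quality analysis when not re-expanding nodes in best-first search. In *AAAI*.

Wang, Y.; O'Donoghue, B.; and Boyd, S. 2015. Approximate dynamic programming via iterated Bellman inequalities. *International Journal of Robust and Nonlinear Control* 25(10).
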